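# The Time and Memory Needed to Privatize an Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinke and Steinke showed that a high-confidence estimator can be made differentially private with few extra samples by evaluating it exponentially many times, and that black-box methods cannot avoid this. We determine what remains of this cost once the box is opened.

Consider an estimator that reads $s$ i.i.d. samples in one pass, keeps $S$ bits of state, and reports one bit with failure probability $e^{-L}$. Let $n\ge 2s$ and $\varepsilon\le 1/10$, and let $L$ lie between a constant multiple of $s/(\varepsilon n)+\log(1/\varepsilon)$ and $s/32$. Up to polynomial factors, the worst-case cost of an $\varepsilon$-differentially private version on $n$ samples is
$$\exp\Big(\Theta\Big(\frac{s}{\varepsilon n}\cdot\min\Big\{1,\frac SL\Big\}\Big)\Big).$$
This holds for oracle calls, and also for the product of memory and passes. The second lower bound is unconditional. It applies to an explicit, though artificial, estimator and to algorithms with unlimited time.

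Our algorithms replace the hitting-set computation of earlier work by a game solved by backward induction. For arbitrary black boxes with a finite range, this gives running time proportional to the number of evaluations, up to polynomial factors. For one-pass estimators with logarithmic memory, it gives polynomial time with only additive sample overhead.

## 1 Introduction

Differential privacy [DMNS06] is usually obtained one statistic at a time, from a bound on its sensitivity. A *privacy wrapper* instead takes an estimator $f$ designed without regard to privacy and privately estimates the same quantity. If $f$ needs $s$ samples, then sample-and-aggregate [NRS07] needs $n\approx st$, where $t$ is $1/\varepsilon$ up to logarithmic factors.

Steinke and Steinke [SS26] showed that smaller $n$ is possible when $f$ fails rarely enough. Their wrapper evaluates $f$ on overlapping subsets taken from a covering design. The number of subsets is exponential in $st/n$, and they prove an exponential lower bound for algorithms with oracle access to $f$.

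This leaves two questions. First, is the exponential a cost of privacy, or only a cost of being unable to look inside $f$? An oracle lower bound says nothing about an algorithm written for one known estimator. Second, can the rest of the wrapper be run efficiently? It solves hitting-set instances, for which brute force takes time $n^{O(t)}$ even when there are few evaluations. Steinke and Steinke identify this as the main limitation of their method.

### 1.1 Our Contributions

An **$S$-bit estimator** consists of at most $2^S$ states, a start state, an update map that takes a state and a record to a state, and an output map on states. It reads its records once, in order. Any counter it uses is part of its state.

Fix $s$ and $L$. A **private version** of $f$ is a differentially private algorithm $\mathcal M$ on $n$ records such that, for every distribution $\mathcal D$ and value $\nu$,
$$\Pr_{X\sim\mathcal D^s}[f(X)=\nu]\ge 1-e^{-L}\quad\Longrightarrow\quad\Pr_{X\sim\mathcal D^n}[\mathcal M(X)=\nu]\ge 0.9 .$$

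**Theorem 1.1 (Main Result).** *There are absolute constants $A,c>0$ such that the following holds for estimators with one-bit output. Let $0<\varepsilon\le 1/10$, $n\ge 2s$, $S\ge 200$, and*
$$A\Big(\frac{s}{\varepsilon n}+\log\frac1\varepsilon\Big)\le L\le\frac{s}{32}.\qquad\text{Set}\quad\lambda=\frac{s}{\varepsilon n}\min\Big\{1,\frac SL\Big\}.$$

- ***(a) Algorithm.*** *Every $S$-bit estimator has an $(\varepsilon,0)$-private version that runs $k\le e^{O(\lambda)}\varepsilon^{-O(1)}$ copies of it, using its update and output maps as oracles. It takes $kS$ bits of memory, time $k\cdot\mathrm{poly}(n,S)$, and at most $L$ passes. One pass suffices if $L\le S$.*
- ***(b) Memory.*** *There is an explicit $S$-bit estimator, depending only on $s,L,S$, for which every $(\varepsilon,\varepsilon/100)$-private version with $P$ passes and $M$ bits of memory has $PM\ge c\,(\varepsilon/L)^2e^{c\lambda}$.*
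- ***(c) Oracle calls.*** *Any wrapper that gives an $(\varepsilon,\varepsilon/100)$-private version of every $S$-bit estimator, from oracle access to its two maps, makes at least $ce^{c\lambda}$ calls in the worst case.*

We make four remarks.

1. For $S\ge L$ the exponent is $s/(\varepsilon n)$, the covering-design exponent. By (b), this cost persists with full knowledge of the estimator and unlimited computation. A single estimator is hard along the whole tradeoff curve.
2. For $S\ll L$ the black-box barrier can be broken. If $L\ge S/\varepsilon$, then $n=2s$ samples suffice at polynomial cost.
3. The requirement $L=\Omega(s/(\varepsilon n))$ is necessary for a private version to exist in general (Section 6.1).
4. The records in (b) are exponentially long in $\min\{S,L\}$. Corollary 5.3 gives a variant for $\varepsilon=\Theta(1/\log n)$ in which the records and the estimator's state have $O(\log n)$ bits, yet privacy forces $PM\ge n^{\Omega(1)}$.

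The next two results apply to any finite range $\mathcal Y\subseteq\mathbb R$. Given $\varepsilon>0$ and $\gamma\in(0,1)$, let
$$t=2\tau,\qquad \tau=\Big\lceil\frac2\varepsilon\log\frac{|\mathcal Y|}{\gamma}\Big\rceil. \tag{1.1}$$
This is the value of $t$ in the pure differential privacy theorem of [SS26].

**Theorem 1.2 (Arbitrary Black Boxes).** *For every $\eta\in(0,1]$ there is a constant $K$ with the following property. Let $t\le m<n$ and $n\ge Kt$. There is a wrapper that is $(\varepsilon,0)$-differentially private for every $f$ and evaluates $f$ on*
$$k\le Kt\,(n/m)^{(1+\eta)t}$$
*fixed subsets of size $n-m$. With probability at least $1-\gamma$, its output lies between the smallest and largest evaluation. Its running time is $Kk\cdot\mathrm{poly}(n,\log|\mathcal Y|)$.*

Every $(n,m,t)$-covering design has at least $(n/m)^t$ sets. So the exponent of our *total running time* is within a factor $1+\eta$ of the exponent of the smallest design.

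**Theorem 1.3 (Few States).** *Let $n>t$. There is a wrapper that is $(\varepsilon,0)$-differentially private for every $S$-bit estimator $f$. On every input, with probability at least $1-\gamma$, its output lies between the smallest and largest value of $f$ on subsequences of length $n-t$. It makes $O(nt2^S)$ oracle calls and takes time $2^S\mathrm{poly}(n,S,\log|\mathcal Y|)$.*

For $S=O(\log n)$, this reaches the most sample-efficient end of the tradeoff in polynomial time. The covering-design wrapper makes $\binom nt$ evaluations there.

### 1.2 Our Techniques

**A game in place of a hitting set.** The wrapper of [SS26] asks how many records must be deleted to destroy every chosen subset on which $f>y$. This is a two-move game: one player deletes records, and the other selects a surviving subset. We interleave the moves, so that the players go through the dataset together from left to right.

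Interleaving can lower the value of the game. It preserves the two facts that the wrapper needs: the value has sensitivity one, and it is large when every evaluation exceeds $y$. The new value can be computed by backward induction, and positions at which the estimator has the same state can be merged.

**Recycling samples.** An estimator with few states and a very small failure probability still works when fed the same short sample repeatedly. This gives the factor $S/L$.

**Lower bound.** In our hard estimator, a few rare records carry bits of a key. Any half of the key names a cell of a large table, and the other records hold shares of the answer in that cell. Cells named by wrong keys hold noise. A private algorithm must tolerate errors in some key bits, so it cannot tell which cells to read. An information-complexity argument shows that no other use of its memory does much better than trying cells.

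## 2 Related Work

### 2.1 Privacy Wrappers

The shifted inverse mechanism of Fang, Dong, and Yi [FDY22] applies to monotone functions. Linder, Raskhodnikova, Smith, and Steinke [LRSS25] extended it to arbitrary functions using $n^{O(t)}$ evaluations, and [SS26] introduced the covering-design tradeoff. Cummings and Durfee [CD20] give an exponential-time general method, with efficient versions for particular statistics. Afzali, Ashtiani, and Smith [AAS26] study vector-valued functions.

Closest to Theorem 1.2 is the work of Brown, Linder, Majid, and Singhal [BLMS26]. They obtain time $e^{O(st/n)}\mathrm{poly}(t)$ for *monotone* statistics and leave arbitrary functions open.

Our final exponential-mechanism step is that of [FDY22], as presented in [SS26]. Building large covering families from products and disjoint unions of small ones is classical [GKP95, NSS95]. Our recycling argument is in the spirit of reusing randomness in small space [Nis92].

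### 2.2 Lower Bounds

The lower bounds in [LRSS25, SS26, BLMS26] concern oracle algorithms. We follow [SS26] in corrupting a hidden random part of the data and applying group privacy. Part (c) of Theorem 1.1 adapts their argument to estimators with few states.

Dinur, Stemmer, Woodruff, and Zhou [DSWZ23] separated private from non-private space complexity under cryptographic assumptions. Epasto, Lyu, and Manurangsi [ELM26] gave an unconditional separation for a natural streaming problem. Our contribution is a matching tradeoff between memory, sample size and confidence for a one-bit statistic of i.i.d. data.

Our hard instance resembles the sample-then-lock construction of [CFPRS16], with secret sharing [Sha79] in place of cryptographic locks. Its analysis uses the cut-and-paste method of [BJKS04], which [BGMNW16] applied to distributed estimation.

## 3 Preliminaries

**Notation.** Logarithms are natural. For $U\subseteq[n]$, $x_U$ is the subsequence of $x$ indexed by $U$. In Section 4 we identify $\mathcal Y$, in order, with $\{1,\dots,|\mathcal Y|\}$. Running times count oracle calls, and the real arithmetic used for sampling, at unit cost.

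**Differential privacy.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in V]\le e^\varepsilon\Pr[\mathcal M(x')\in V]+\delta$ for all events $V$ and all $x,x'$ that differ in one position. If $x,x'$ differ in at most $t$ positions, iteration gives
$$\Pr[\mathcal M(x')\in V]\ge e^{-\varepsilon t}\Pr[\mathcal M(x)\in V]-\delta/\varepsilon. \tag{3.1}$$

**Memory.** An algorithm with $P$ passes and $M\ge1$ bits reads the dataset in order $P$ times and carries $M$ bits from each record to the next. It knows its position, has free access to a random string, and may compute without limit on each record. Its output is a function of its last state and the random string. Only the output has to be private.

**Covering designs.** An $(N,N',v)$-covering design is a family of $N'$-subsets of $[N]$, called blocks, such that every $v$-subset lies in a block. By the Erdős–Spencer bound ([ES74]; see [SS26] for this form), there is one with at most
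$$\frac{\binom Nv}{\binom{N'}v}\Big(1+\log\binom{N'}v\Big)+1 \tag{3.2}$$
blocks.

**Hellinger distance.** Let $h(\mathcal P,\mathcal Q)=\|\sqrt{\mathcal P}-\sqrt{\mathcal Q}\|_2$. This is a metric. Its square is jointly convex and is at most $\mathrm{KL}(\mathcal P\|\mathcal Q)$. Every event $V$ satisfies $\sqrt{\mathcal P(V)}\le\sqrt{\mathcal Q(V)}+h(\mathcal P,\mathcal Q)$.

## 4 Our Algorithm

### 4.1 The Deletion Game

A **schedule** consists of disjoint intervals $I_1<\dots<I_b$ of $[n]$, called stages, and a rooted tree with all leaves at depth $b$. The edge into a node $w$ at depth $j$ carries a set $E_w\subseteq I_j$. The union $U_w$ of the sets on the path to a leaf $w$ must have size $s$.

Two players walk down the tree. At stage $j$, Deleter names a set $T\subseteq I_j$ and pays $|T|$. Selector then follows an edge disjoint from $T$. If there is none, the game stops. The schedule is **$t$-resilient** if Selector has a strategy that reaches a leaf whenever Deleter pays at most $t$ in total.

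Deleter wants to prevent arrival at a leaf where $f>y$. The cost of doing so from a node $v$ is defined recursively. At a leaf, $\ell_v(x,y)=0$ if $f(x_{U_v})\le y$, and $\ell_v(x,y)=\infty$ otherwise. At depth $j-1$,
$$\ell_v(x,y)=\min_{T\subseteq I_j}\Big(|T|+\max\{\ell_w(x,y): w\text{ a child of }v,\ E_w\cap T=\emptyset\}\Big), \tag{4.1}$$
where $\max\emptyset=0$.

A **$t$-plan** is a collection of $B\ge1$ schedules on disjoint sets of indices, each $\lfloor t/B\rfloor$-resilient.

> **Algorithm 4.1.** *Input:* $f$, $x$, and a $t$-plan, with $t=2\tau$ as in (1.1).
>
> 1. Evaluate $f(x_{U_w})$ at every leaf $w$.
> 2. Let $\ell(x,y)$ be the sum of the root values (4.1), capped at $t+1$.
> 3. Let $\hat\ell(x,y)=\max\{\ell(x,y)-\tau,\ \tau-\ell(x,y-1)\}$.
> 4. Output $y\in\mathcal Y$ with probability proportional to $\exp(-\varepsilon\hat\ell(x,y)/2)$.

**Lemma 4.1.** *Let $y_{\min}$ and $y_{\max}$ be the smallest and largest evaluations. The loss $\ell(x,y)$ is nonincreasing in $y$. It equals $0$ for $y\ge y_{\max}$ and $t+1$ for $y<y_{\min}$. Changing one record changes it by at most $1$.*

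*Proof.* Monotonicity follows by induction on the tree. So does the case $y\ge y_{\max}$, by taking $T=\emptyset$.

Let $y<y_{\min}$ and $t'=\lfloor t/B\rfloor$, and suppose some root has value at most $t'$. Let Deleter always play a minimizer of (4.1). Then the amount paid plus the value of the current node stays at most $t'$. By resilience, Selector reaches a leaf. But every leaf has value $\infty$, a contradiction. Hence the root values sum to at least $B(t'+1)>t$.

For sensitivity, let $x,x'$ differ at index $i$. At most one schedule is affected; say $i$ lies in its stage $I_j$. A node $w$ at depth $j$ with $i\notin E_w$ has the same value on both inputs, because no leaf below it uses $i$.

At a node $v$ of depth $j-1$, let $T$ be optimal for $x$. The move $T\cup\{i\}$ leaves a subset of the children left by $T$, and their values are unchanged. Thus $\ell_v(x',y)\le\ell_v(x,y)+1$. The recursion (4.1) carries this inequality up to the root. Exchange $x$ and $x'$ to finish. ∎

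**Lemma 4.2.** *Algorithm 4.1 is $(\varepsilon,0)$-differentially private for every $f$. Its output lies in $[y_{\min},y_{\max}]$ with probability at least $1-\gamma$. It can be implemented with $O(t\log|\mathcal Y|)$ runs of the recursion and $\mathrm{poly}(t,\log|\mathcal Y|)$ further time.*

*Proof.* By Lemma 4.1, $\hat\ell$ has sensitivity $1$, so step 4 is the exponential mechanism [MT07].

The least $y$ with $\ell(x,y)\le\tau$ has $\hat\ell(x,y)\le0$. Every $y\notin[y_{\min},y_{\max}]$ has $\hat\ell(x,y)\ge\tau$. Such outputs therefore have total probability at most $|\mathcal Y|e^{-\varepsilon\tau/2}\le\gamma$.

Finally, $\ell(x,\cdot)$ has at most $t+1$ jumps, which binary search locates. They divide $\mathcal Y$ into $O(t)$ intervals on which $\hat\ell$ is constant. ∎

### 4.2 Small Plans

Selector must commit to part of a subset before seeing all the deletions. We show that this costs almost nothing in the exponent.

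*Proof of Theorem 1.2.* Let $s=n-m$ and $q=m/n$. We divide each stage into intervals called *chunks*, and every edge will be a union of chunks. It suffices for each path to use at least $s$ indices. We then trim it to its first $s$, which preserves resilience.

A trimmed edge meets each chunk in a prefix. So (4.1) need only consider sets $T$ made of first elements of chunks. Below, the number of chunks per stage and of children per node is bounded in terms of $\eta$. Each node therefore takes $O_\eta(1)$ operations. By Lemma 4.2, it remains to construct a $t$-plan with few leaves.

Put $q_0=(3e)^{-1/\eta}$ and $p=1/\lceil10/\eta\rceil$.

*Case 1: $q<q_0$.* Cut $[n]$ into $N=\lceil n/\lfloor m/t\rfloor\rceil$ chunks of size at most $m/t$, so that $t\le N\le3t/q$. Make each chunk a stage. Allow all paths that omit at most $t$ chunks and use the others. Selector omits a chunk exactly when Deleter touches it. There are at most $(eN/t)^t\le q^{-(1+\eta)t}$ leaves.

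*Case 2: $q_0\le q\le1-p^2$.* Choose $\zeta<q_0/4$, the reciprocal of an integer, so small that
$$\frac{e^\zeta}{q-4\zeta}\le q^{-1-\eta/2}$$
throughout this range of $q$. Choose a multiple $N$ of $1/\zeta$ with $2\log(N+2)\le\zeta^3N$. Both choices depend only on $\eta$.

Use $b=\lceil t/(\zeta^2N)\rceil$ stages, each with $N$ chunks of size $\lfloor n/(bN)\rfloor$. For $K$ large enough, fewer than $bN\le\zeta n$ indices are left over.

Let $N'=\lfloor(q-2\zeta)N\rfloor$. For $0\le v<\zeta N$ we have $N'-v\ge(q-4\zeta)N$. So (3.2) gives an $(N,N',v)$-covering design on the chunks of a stage with at most $(N+2)(q-4\zeta)^{-v}$ blocks. Exhaustive search finds it in time $O_\eta(1)$.

The complements of its blocks are the *edges of level $v$*. There is also one empty edge, of level $\zeta N$. The paths of the schedule are all sequences of $b$ edges with total level at most $t$.

If Deleter touches $v<\zeta N$ chunks of a stage, Selector takes an edge of level $v$ that avoids them. Otherwise Selector takes the empty edge. The level never exceeds the payment, so the schedule is $t$-resilient.

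A path has at most $t/(\zeta N)\le\zeta b$ empty edges. It therefore omits at most $(q-2\zeta)n+\zeta n+\zeta n=m$ indices. There are at most $(N+2)^b$ sequences of levels, so the number of leaves is at most
$$(N+2)^{2b}(q-4\zeta)^{-t}\le(N+2)^2\Big(\frac{e^\zeta}{q-4\zeta}\Big)^t\le(N+2)^2q^{-(1+\eta/2)t}.$$

*Case 3: $s/n<p^2$.* Form $B=\lfloor np/s\rfloor\ge(1-p)np/s$ disjoint groups of $s/p$ indices. If $B>t$, use $t+1$ groups with one leaf each.

Otherwise apply Case 2 to each group, with ratio $1-p$ and budget $\lfloor t/B\rfloor$. This is allowed for large $K$, since the group size is at least $n/(2t)$ times the budget. The number of leaves is
$$O_\eta\big(B(1-p)^{-(1+\eta/2)t/B}\big)\le O_\eta\Big(t\exp\Big(\frac{1+\eta/2}{(1-p)^2}\cdot\frac{st}{n}\Big)\Big)\le O_\eta\big(t\,(n/m)^{(1+\eta)t}\big).$$
The last step uses $p\le\eta/10$ and $s/n\le\log(n/m)$. ∎

### 4.3 Estimators with Few States

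*Proof of Theorem 1.3.* Make each index a stage. Allow all paths that omit at most $t$ indices, and trim them to length $n-t$. This schedule is $t$-resilient.

The value of a node is determined by its depth, its number of omissions, and the state of $f$ after reading the records on its path. There are $O(nt2^S)$ such triples. A forward sweep finds the reachable ones with one oracle call each. The recursion (4.1) can then be run backwards on the triples, without building the tree. Apply Lemma 4.2. ∎

### 4.4 Recycling Samples

For $1\le R\le s$, write $s=s_1+\dots+s_R$ with each $s_j\in\{\lfloor s/R\rfloor,\lceil s/R\rceil\}$. For a sequence $z$ of $\lceil s/R\rceil$ records, define
$$f_R(z)=f\big(z_{[s_1]},z_{[s_2]},\dots,z_{[s_R]}\big).$$
This is computed by one copy of $f$ in $R$ passes over $z$.

**Lemma 4.3.** *If $f$ is an $S$-bit estimator and $\Pr_{\mathcal D^s}[f\ne\nu]\le e^{-L}$, then*
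$$\Pr_{\mathcal D^{\lceil s/R\rceil}}[f_R\ne\nu]\le2\cdot4^Se^{-L/R}.$$

*Proof.* A *transition* is a triple $(\sigma,\sigma',d)$ of two states and a length $d\in\{\lfloor s/R\rfloor,\lceil s/R\rceil\}$. Say $z$ realizes it if $z_{[d]}$ takes $\sigma$ to $\sigma'$. Call it *light* if a random $z$ realizes it with probability at most $e^{-L/R}$. The probability that $z$ realizes any light transition is at most $2\cdot4^Se^{-L/R}$.

Suppose $z$ realizes none. Then $f_R(z)$ follows $R$ transitions that are not light. A run of $f$ on $s$ fresh samples follows the same transitions with probability greater than $e^{-L}$, because its $R$ segments are independent. So the final state must have output $\nu$. ∎

*Proof of Theorem 1.1(a).* Take $\gamma=1/20$, so that $t\le15/\varepsilon$. Put
$$\chi=\frac{s}{\varepsilon n},\qquad S'=S+\log\frac1\varepsilon,\qquad R=\max\Big\{1,\Big\lfloor\frac{L}{AS'}\Big\rfloor\Big\}.$$
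Apply Theorem 1.2 to $f_R$ with $\eta=1$ and $m=n-\lceil s/R\rceil\ge n/2$. Its hypotheses hold for large $A$, because $A\chi\le s/32$ gives $n\ge32A/\varepsilon$. The number of evaluations satisfies
$$k\le Kt\exp\big(4t\lceil s/R\rceil/n\big)\le(15K/\varepsilon)\,e^{120\chi/R}.$$

Each evaluation fails with probability at most $e^{-L/(2R)}$. This is immediate if $R=1$. Otherwise it follows from Lemma 4.3 and $L/R\ge AS'$.

In both cases $L/R\ge A\max\{\chi/R,\log(1/\varepsilon)\}$. Hence $ke^{-L/(2R)}\le1/20$ for large $A$, and the output is $\nu$ with probability at least $0.9$.

Since $R\ge\max\{1,L/(2AS')\}$ and $A\chi\le L$, we have $\chi/R\le2A\lambda+2\log(1/\varepsilon)$. This gives the stated bound on $k$. All $k$ copies run side by side in $R\le L$ passes, and $R=1$ if $L\le S$. ∎

### 4.5 Example Applications

**Functions of sums.** Let $f(x)=g(\sum_i\psi(x_i))$, where $\psi$ takes values in $\{-W,\dots,W\}^d$ and $g$ is arbitrary. This covers rounded correlations and $t$-statistics of bounded integer data.

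At each position, a reachable state differs from the full prefix sum by at most $t$ terms. So the proof of Theorem 1.3 needs only $O(nt(2Wt+1)^d)$ calls. The error is governed by the effect of deleting $t$ of the actual records, and no smoothness of $g$ is needed.

**Ordered data.** The longest run and the maximum drawdown of a sequence of bounded integers can be computed with a constant number of counters. Theorem 1.3 privatizes them in polynomial time, with no independence assumption.

## 5 Lower Bound

We first define the hard estimator. Fix $L$ and integers $s,u,r$ with $4\le r\le u\le L\le s/32$. Let $\mathbb F$ be the field with $32^u$ elements, and let $\mathcal Y\subseteq\mathbb F$. Put $G=\lfloor s/(16L)\rfloor$, so that $G\ge\max\{2,s/(32L)\}$.

A **cell** is a pair $(V,b)$ with $V\subseteq[2u]$, $|V|=u$ and $b\in\{0,1\}^V$. There are at most $8^u$ cells. Assign each cell to one of the **pages** $1,\dots,G-1$, and let $G_1$ be the number of nonempty pages.

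**The distributions.** Fix a key $\theta\in\{0,1\}^{2u}$ and an answer $\nu\in\mathcal Y$. A cell $(V,b)$ is **live** if $b=\theta_V$. For each live cell $q$, fix a polynomial $p_q$ over $\mathbb F$ of degree less than $r$ with $p_q(0)=\nu$. To draw a record, choose $g$ uniformly from $\{0,\dots,G-1\}$.

- If $g=0$, output the *key record* $(0,j,\theta_j)$, with $j$ uniform in $[2u]$.
- Otherwise, output $g$, a uniform nonzero point $z\in\mathbb F$, and one *entry* for each cell $q$ on page $g$. The entry is $p_q(z)$ if $q$ is live. It is a fresh uniform element of $\mathbb F$ otherwise.

**The estimator.** Store key records until $u$ distinct indices have appeared. They name a cell $q$. Then collect entries for $q$ at $r$ distinct points and interpolate at $0$. Output the result, or a fixed element of $\mathcal Y$ if the process is unfinished or the result is outside $\mathcal Y$.

This estimator does not depend on $\theta$, $\nu$ or the polynomials. It has at most $3^{2u}(|\mathbb F|^2+1)^r\le2^{12ru}$ states.

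On any of our distributions, it outputs $\nu$ once it has stored $u+r\le2L$ items. Until then, each record supplies a new item with conditional probability at least $1/(2G)$. Since $s/(2G)\ge8L$, a Chernoff bound shows that it fails with probability at most $e^{-L}$.

**Theorem 5.1 (Lower Bound, General Version).** *Let $n\ge s$, and let $t$ be any positive integer. Define*
$$\kappa=\frac{st}{320\,nL},\qquad\rho=0.8e^{-\varepsilon t}-\frac\delta\varepsilon .$$
*Suppose $\kappa\le1/2$, $\rho\ge1/|\mathcal Y|$ and $G_1\le e^{\kappa u(r/4-1)}$. Then every $(\varepsilon,\delta)$-private version of this estimator with $P$ passes and $M$ bits satisfies*
$$PM\ge\frac{e^{\kappa u/2}}{50000\,(Ln/s)^2}\Big(\sqrt\rho-|\mathcal Y|^{-1/2}\Big)^2.$$

The proof uses a lemma that says short protocols cannot detect correlations placed on a sparse hidden set.

**Lemma 5.2.** *Divide the coordinates of $w\in\mathbb F^E$ among $J$ players. Let $\Pi(w)$ be the $C$-bit transcript of a deterministic protocol. Let a random variable $\xi$ determine a set $H\subseteq E$ and a distribution $\mathcal P_\xi$ on $\mathbb F^E$. Suppose that:*

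1. *each coordinate belongs to $H$ with probability at most $\omega$;*
2. *under $\mathcal P_\xi$, the vector $w_{E\setminus H}$ is uniform and independent of $w_H$;*
3. *under $\mathcal P_\xi$, each single player's part of $w_H$ is uniform.*

*Then $\mathbb E_\xi\,h^2(\Pi(\mathcal P_\xi),\Pi(\mathcal U))\le JC\omega$, where $\mathcal U$ is uniform on $\mathbb F^E$.*

*Proof.* Fix $\xi$ and an assignment $a$ to $H$. Let $H_j$ be player $j$'s part of $H$. For $F\subseteq[J]$, let $\Pi_F$ be the law of the transcript when $w_{H_j}=a_{H_j}$ for $j\in F$ and all other coordinates are independent and uniform.

The inputs that produce a given transcript form a product set. So, for disjoint $F$ and $F'$, we have the pointwise identity $\Pi_{F\cup F'}\Pi_\emptyset=\Pi_F\Pi_{F'}$. Hence
$$h(\Pi_{F\cup F'},\Pi_\emptyset)=h(\Pi_F,\Pi_{F'})\le h(\Pi_F,\Pi_\emptyset)+h(\Pi_{F'},\Pi_\emptyset).$$
Induction and Cauchy–Schwarz give $h^2(\Pi_{[J]},\Pi_\emptyset)\le J\sum_j\mathrm{KL}(\Pi_{\{j\}}\|\Pi_\emptyset)$. Now average over $a$ drawn from $\mathcal P_\xi$. By convexity and assumptions 2 and 3,
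$$h^2(\Pi(\mathcal P_\xi),\Pi(\mathcal U))\le J\sum_j I(\Pi;w_{H_j}),$$
where mutual information is computed under $\mathcal U$.

Order $E$ and put $\iota_i=I(\Pi;w_i\mid w_{<i})$. These numbers do not depend on $\xi$, and they sum to at most $C$. The coordinates are independent, so conditioning on further coordinates can only increase the information that $\Pi$ gives about $w_i$. The chain rule therefore gives $I(\Pi;w_{H_j})\le\sum_{i\in H_j}\iota_i$. Sum over $j$, take the expectation over $\xi$, and use assumption 1. ∎

*Proof of Theorem 5.1.* Choose $\theta$ and $\nu$ uniformly. Choose the polynomials independently and uniformly subject to $p_q(0)=\nu$. Draw $X$ as $n$ independent records. Then $\Pr[\mathcal M(X)=\nu]\ge0.9$.

*Step 1: Corrupt the key.* Obtain $\tilde\theta$ by flipping each bit of $\theta$ independently with probability $\kappa$. Form $\tilde X$ by making every key record report $\tilde\theta$ in place of $\theta$. The expected number of changed records is $\kappa n/G\le t/10$. Markov's inequality and (3.1) give
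$$\Pr[\mathcal M(\tilde X)=\nu]\ge\rho. \tag{5.1}$$

Let the *header* consist of $\tilde\theta$ and all of $\tilde X$ except the entries. Because $\theta$ is uniform, the header, the flips and $\nu$ are mutually independent. Given the header, each cell is therefore live with probability at most
$$(1-\kappa)^u\le\omega:=e^{-\kappa u}. \tag{5.2}$$

*Step 2: Cut the stream into batches.* Let $Z=\omega^{-1/4}$. Use consecutive batches of $\Lambda=\max\{1,\lfloor G/Z\rfloor\}$ records. Their number satisfies
$$J=\lceil n/\Lambda\rceil\le3Zn/G\le96ZLn/s.$$

Call the header *bad* if some batch contains $r$ records from one nonempty page, or two records with the same nonempty page and the same point. This cannot happen if $\Lambda=1$. Otherwise $\Lambda/G\le1/Z$, and a union bound gives
$$\Pr[\text{bad}]\le JG_1\Big(Z^{-r}+\frac1{|\mathbb F|-1}\Big)\le2J\omega.$$
Here $G_1Z^{-r}\le\omega$ by hypothesis, and $G_1/(|\mathbb F|-1)\le2^{-u}\le\omega$.

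*Step 3: Apply the lemma.* Fix a header that is not bad, and fix the algorithm's random string. Give the entries of each batch to one player. The memory states at the ends of the batches, over all passes, form a transcript of $JPM$ bits that determines the output.

Take $\xi=(\theta,\nu)$, and let $H$ be the set of entries in live cells. Assumption 1 of Lemma 5.2 is (5.2), and assumption 2 holds by construction. Within a batch, each $p_q$ is evaluated at fewer than $r$ points, all distinct and nonzero. These values are independent and uniform, so assumption 3 holds too.

Compare the real experiment with one in which all entries are replaced by independent uniform values. The two joint laws of the header, random string, $\xi$ and transcript satisfy
$$h^2\le J^2PM\omega+2\Pr[\text{bad}]\le5J^2PM\omega\le50000\,(Ln/s)^2PM\sqrt\omega .$$
In the second experiment the output is independent of $\nu$, so it is correct with probability at most $1/|\mathcal Y|$. With (5.1), this gives $h\ge\sqrt\rho-|\mathcal Y|^{-1/2}$. Rearranging proves the theorem. ∎

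*Proof of Theorem 1.1(b).* Put all cells on one page. Take $\mathcal Y=\{0,1\}$, $r=4$ and $u=\lfloor\min\{L,S/48\}\rfloor$. The estimator then uses at most $S$ bits.

Take $t=\lfloor1/(10\varepsilon)\rfloor\ge1/(20\varepsilon)$. Then $\rho>0.7$, $\kappa\le1/2$ and $\kappa u=\Omega(\lambda)$. If $n\le s/\varepsilon$, then $Ln/s\le L/\varepsilon$ and Theorem 5.1 gives the claim. Otherwise $\lambda<1$, and the claim is trivial for small $c$. ∎

*Proof of Theorem 1.1(c).* Use the same parameters, but make all records other than key records blank. The update map stores $u$ key bits as before. The output map returns $\nu$ on live cells and $0$ on all other states. This estimator fails with probability at most $e^{-L}$, so (5.1) and (5.2) still hold.

Suppose the wrapper makes at most $k$ calls. Run it on $\tilde X$ with the all-zero output map. This run is independent of $\nu$ and of the flips. So it outputs $\nu$ with probability at most $1/2$, and it queries a live cell with probability at most $k\omega$. Unless it queries a live cell, it coincides with the real run. Hence $0.7\le1/2+k\omega$, and $k\ge e^{\kappa u}/5$. ∎

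**Corollary 5.3 (Short Records).** *For all large $s$, there are $\varepsilon=\Theta(1/\log s)$, $L=\Theta(\log s)$ and an explicit estimator with one-bit output, whose states and records have $O(\log s)$ bits, such that the following holds for $n=2s$. The estimator has a polynomial-time $(\varepsilon,0)$-private version. Every $(\varepsilon,\varepsilon/100)$-private version has $PM\ge s^{\Omega(1)}$.*

*Proof.* Take $u=\lfloor\frac16\log_2s\rfloor$, $\varepsilon=1/u$, $L=2Au$ and $t=\lfloor u/10\rfloor$. Since $8^u\le\sqrt s\le G-1$, every cell can have its own page. Each record then holds at most one entry.

Here $\kappa$ is bounded below by a positive constant. So $r=4+\lceil4\log8/\kappa\rceil$ is bounded and satisfies the hypothesis on $G_1$. Apply Theorems 5.1 and 1.1(a). ∎

## 6 Discussion

### 6.1 Interpretation

In the worst case, confidence decides whether a private version exists, and memory decides what it costs.

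For the first statement, let $f$ be the OR of $s$ bits. It fails with probability at most $e^{-L}$ under both $\mathrm{Bernoulli}(0)$ and $\mathrm{Bernoulli}(L/s)$. Suppose $\varepsilon\le1/10$ and $L\le s/(200\varepsilon n)$. Then samples of size $n$ from these distributions differ in at most $t/10$ positions in expectation, where $t=\lfloor1/(10\varepsilon)\rfloor$. As in (5.1), an $(\varepsilon,\varepsilon/100)$-private version would output $1$ on the all-zero input with probability above $0.7$, which is impossible.

For the second, Theorem 1.1 gives the following costs, up to polynomial factors and under its hypotheses.

| Estimator's memory | Oracle calls, and passes × memory |
|---|---|
| $S\ge L$ | $\exp(\Theta(s/(\varepsilon n)))$ |
| $S\le L$ | $\exp(\Theta(sS/(\varepsilon nL)))$ |
| $S\le\varepsilon nL/s$ | polynomial |

### 6.2 Limitations & Further Work

The matching bounds concern one-bit outputs and constant success probability, and they match only up to a constant factor in the exponent. When $L\gg S$, our algorithm uses several passes. We have not determined the one-pass cost in that regime.

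Our hard estimator is artificial and depends on the order of its records. It would be valuable to prove the same tradeoff for a standard statistical task.

The open problem in [SS26] asks for a near-optimal design together with an efficient *exact* hitting-set algorithm. We do not provide one. For unrestricted parameters this would solve vertex cover, which is the case $m=t=n-2$. Theorem 1.2 gives the efficient wrapper that motivates the problem, with a loss of $1+\eta$ in the exponent. Whether that loss can be reduced to a polynomial factor remains open.
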